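# An Interior-Point Algorithm for $p$-Order Cone Programming beyond Self-Concordance

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize a linear function, subject to linear equations, over the product of $m$ $p$-order cones and a convex set that has a self-concordant barrier with parameter $\nu$. The feasible set is assumed bounded, and a strictly feasible point is given. Let $n$ be the total number of coordinates under the norms and let $k=\nu+m$. Standard interior-point methods solve $O(\sqrt{k+n})$ linear systems per digit of accuracy. We give a path-following algorithm that solves $O(\sqrt k\,(1+n/k)^{\alpha})$. Here $\alpha=(q-2)/(3q-2)<1/3$ if the exponents all lie in $[2,q]$ or all lie in $[q/(q-1),2]$, and $\alpha=1/2-1/q$ if both kinds occur. The constants depend on $q$. For cones of equal size and a common exponent $p>2$, this is smaller, by a power of the cone size, than the square root of the parameter of every self-concordant barrier for their product.

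## 1 Introduction

This paper concerns the problem

$$(P)\qquad \min\ c^Tx,\qquad Ax=b,\qquad x\in C,$$

where $C$ is a closed convex set. Herzel and Todd [7], building on Nesterov and Nemirovsky [11], solve $(P)$ with $O(K)$ projections onto $\ker A$ per digit of accuracy, provided $C$ has a self-concordant barrier with parameter $K^2$. They regard this proviso as mild, and note that $K^2$ is typically either the dimension or the number of constraints. These two can be far apart. A constraint $\|y\|_2\le t$ contributes $2$ to $K^2$, whatever the length of $y$. For $\|y\|_p\le t$ with fixed $p\ne2$, the known barriers contribute an amount proportional to that length.

We show that part of this cost comes from the requirement of self-concordance and can be avoided. Let

$$C=C_0\times Q_1\times\dots\times Q_m,\qquad Q_j=\{(y,t)\in\mathbb R^{n_j}\times\mathbb R:\ \|y\|_{p_j}\le t\},\tag{1.1}$$

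where $C_0$ has a self-concordant barrier with parameter $\nu$. Put $n=\sum_j n_j$ and $k=\nu+m$. Suppose that the feasible set is bounded, that a strictly feasible point with symmetry coefficient at least $\sigma$ is known, and that the $p_j$ all lie in $[2,q]$ or all lie in $[q/(q-1),2]$. Our algorithm reaches accuracy $\epsilon$, relative to a known bound on the range of the objective, with

$$O_q\!\left(\sqrt k\,\Big(1+\frac nk\Big)^{\frac{q-2}{3q-2}}\log\frac{2k}{\sigma\epsilon}\right)\tag{1.2}$$

projections. When exponents of both kinds occur, the power becomes $1/2-1/q$. The standard bound has the power $1/2$. Thus for $m$ cones of size $N$ with $p=4$, the factor $m^{1/2}N^{1/2}$ drops to $m^{1/2}N^{1/5}$.

For exponents at least $2$, the constant in (1.2) is polynomial in $q$. This gives a result on linear programming as well. With $k$ arbitrary inequalities, and $n\ge k$ two-sided bounds that may be exceeded by a fixed fraction, $k^{1/6}n^{1/3}$ projections suffice up to logarithmic factors.

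Two lines of earlier work are closest. Xue and Ye [13] minimize a sum of $p$-norms with $O(\sqrt n)$ iterations per digit. Bubeck, Cohen, Lee and Li [3] went beyond self-concordance for $\ell_p$ regression, where there is one norm and no other inequality. Adil, Kyng, Peng and Sachdeva [1, 2] then reached the exponent $(q-2)/(3q-2)$ for that problem. Bound (1.2) has their exponent when $k=1$, and it reduces to the classical square root when $k$ is of order $n$. We know of no earlier bound below $\sqrt n$ for general $p$-order cone programs. There are also bounds in terms of the dimension of the feasible set, such as those from the universal barrier [11] or, for regression, those of [8]. They can be better when that dimension is much smaller than $n$.

Several ingredients are borrowed. The smoothed power in Section 2 comes from [3], and two-sided estimates for the Taylor remainder of a power come from [1, 2]. The reweighting in Section 4 is a version of the width reduction of Christiano et al. [5], as adapted to regression in [4, 1]. Subproblems with $\ell_p$ terms appear in interior-point methods for maximum flow [9], and the two-stage scheme of Section 6 is from [11]. The new element is a barrier of parameter $O(k)$ whose smoothing radius is an implicit concave function of the point. It makes each short step about as hard as a regression problem with $n/k$ terms, although all $n$ coordinates move.

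Section 2 constructs the barrier for one cone, and Section 3 assembles the barrier for $C$. Section 4 shows how projections solve the local subproblem. Section 5 studies points near the central trajectory, and Section 6 gives the algorithm and the main theorem. Section 7 contains two applications and the comparison with self-concordant barriers.

## 2 A Barrier for the $p$-Order Cone

Fix $q\ge2$ and let $q'=q/(q-1)$. All exponents lie in $[q',q]$, so both $p$ and $1/(p-1)$ are at most $q$. The symbols $\kappa,\kappa_0,\kappa_1,\dots$ denote numbers that are at least $1$, depend only on $q$, and are bounded by a polynomial in $q$.

For $\lambda\ge0$ let

$$\psi_{p,\lambda}(\xi)=\xi^2\max(1,\lambda|\xi|)^{p-2}.$$

This function is even, and for $0\le\theta\le1$ it satisfies

$$\theta^{\max(p,2)}\psi_{p,\lambda}(\xi)\le\psi_{p,\lambda}(\theta\xi)\le\theta^{\min(p,2)}\psi_{p,\lambda}(\xi).\tag{2.1}$$

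**Definition 2.1** *A model of width $a\ge1$ is a function*

$$M(h)=\sum_i\psi_{p_i,\lambda_i}\big((Bh)_i\big),$$

*where $B$ is an injective linear map and $0\le\lambda_i\le a$.*

Models will take the place of the squared local norm. By (2.1), for $t\ge1$ we have $tM(h)\le M(th)$ and $M(h/t)\le M(h)/t$. We use this repeatedly to move constant factors into the argument.

Fix $p$ and put $\Lambda=(2(p-2)^2+p)/(p-1)>1$. For $u\in\mathbb R$ and $\delta\ge0$ define

$$\gamma(u,\delta)=\begin{cases}\frac p2\delta^{p-2}u^2+\Lambda\delta^p,&|u|<\delta,\\[2pt] |u|^p+(\Lambda+\frac p2-1)\delta^p,&|u|\ge\delta.\end{cases}$$

The term $\Lambda\delta^p$ makes $\gamma$ convex in both variables together.

**Lemma 2.1** *The function $\gamma$ is continuous, convex and positively homogeneous of degree $p$. It is $C^1$ where $\delta>0$, and there*

$$\tfrac12\delta^{p-1}\le\partial_\delta\gamma\le\kappa_1\delta^{p-1}.\tag{2.2}$$

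*Let $\delta>0$, $z=\max(|u|,\delta)$ and $\varphi(d)=d^2\max(z,|d|)^{p-2}$. If $|r|\le1/(2q)$, then the remainder*

$$D_\gamma=\gamma(u+d,\delta+r\delta)-\gamma(u,\delta)-d\,\partial_u\gamma(u,\delta)-r\delta\,\partial_\delta\gamma(u,\delta)$$

*satisfies*

$$\varphi(d/\kappa_1)\le D_\gamma\le\varphi(\kappa_1d)+\kappa_1\delta^pr^2.\tag{2.3}$$

**Proof.** The two formulas have the same values and gradients where $|u|=\delta>0$. Moreover

$$\partial_\delta\gamma=p\delta^{p-1}\Big(\Lambda+\big(\tfrac p2-1\big)\min(1,u^2/\delta^2)\Big),$$

which gives (2.2).

Where $|u|>\delta$, the Hessian is $p(p-1)\operatorname{diag}\big(|u|^{p-2},(\Lambda+\frac p2-1)\delta^{p-2}\big)$. Where $|u|<\delta$, put $v=u/\delta$. The Hessian form at $(d,e)$ is then $p\delta^{p-2}$ times

$$d^2+2(p-2)v\,de+\Big(\tfrac12(p-2)(p-3)v^2+\Lambda(p-1)\Big)e^2\ \ge\ \tfrac12d^2+\big(p-\tfrac18\big)e^2.$$

So in both regions the Hessian lies between $\kappa_0^{-1}$ and $\kappa_0$ times $\operatorname{diag}(\max(|u|,\delta)^{p-2},\delta^{p-2})$. Since $\gamma$ is $C^1$ and piecewise smooth along segments in $\{\delta>0\}$, it is convex and Taylor's formula with integral remainder applies.

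Along the segment in (2.3), the variation of $\delta$ changes these diagonal entries by a factor of at most $2$. Hence

$$\frac I{2\kappa_0}\le D_\gamma\le2\kappa_0(I+\delta^pr^2),\qquad I=d^2\int_0^1(1-s)\,z(s)^{p-2}\,ds,$$

where $z(s)=\max(|u+sd|,\delta)$. Note that $|z(s)-z|\le s|d|$. It remains to compare $I$ with $\varphi$.

Let $p\ge2$. Then $z(s)\le(1+1/p)\max(z,p|d|)$, so $I\le\varphi(pd)$. If $|d|\le4z$, then $z(s)\ge(1-1/p)z$ for $s\le1/(4p)$, so $I\ge\varphi(d/4)/(2p)$. If $|d|>4z$, then $z(s)\ge|d|/4$ for $s\ge1/2$, so $I\ge\varphi(d/4)$.

Let $p<2$ and $Z=\max(z,|d|)$. Then $z(s)\le2Z$, so $I\ge\varphi(d)/4$. If $|d|\le z/2$, then $z(s)\ge Z/2$, so $I\le\varphi(d)$. Otherwise $z(s)\ge\frac12Z|s+u/d|$, so $I\le4\varphi(d)/(p-1)$.

Since $\varphi=z^{p-2}\psi_{p,1/z}$, the constant factors can be moved into the argument by (2.1). This proves (2.3). $\square$

Now let $Q=\{(y,t)\in\mathbb R^N\times\mathbb R:\|y\|_p\le t\}$ and $\Gamma(u,\delta)=\sum_{i=1}^N\gamma(u_i,\delta)$. As $\delta$ increases from $0$, the value $\Gamma(u,\delta)$ increases strictly from $\|u\|_p^p$ to infinity. For $\|u\|_p\le1$, the equation

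$$\Gamma(u,\delta(u))=1\tag{2.4}$$

therefore defines a continuous function $\delta(u)\ge0$. It vanishes exactly on the unit sphere and is $C^1$ inside. Our barrier is

$$F(y,t)=-\ln\big(t\,\delta(y/t)\big)-\ln t.$$

Fix $(y,t)\in\operatorname{int}Q$, and write $u=y/t$, $\delta=\delta(u)$ and $z_i=\max(|u_i|,\delta)$. To a displacement $h=(h_y,h_t)$ we associate the linear expressions

$$\tau=\frac{h_t}t,\qquad d=\frac{h_y}t-\tau u,\qquad \ell=\frac{\nabla_u\Gamma(u,\delta)^Td}{\delta\,\partial_\delta\Gamma(u,\delta)},$$

and we set

$$M(h)=\tau^2+\ell^2+E(d),\qquad E(d)=\frac1{N\delta^p}\sum_{i=1}^Nd_i^2\max(z_i,|d_i|)^{p-2}.\tag{2.5}$$

Let $D(h)=F((y,t)+h)-F(y,t)-\nabla F(y,t)^Th$.

**Proposition 2.1** *The function $e^{-F/2}$ is concave, and $\nabla F(y,t)^Th=\ell-2\tau$. There is a constant $\kappa$, independent of $N$ and of the point, with the following properties.*

*(i) If $M(\kappa h)\le1$, then $(y,t)+h\in\operatorname{int}Q$ and $D(h)\le M(\kappa h)$.*

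*(ii) If $(y,t)+h\in\operatorname{int}Q$ and $D(h)\le1/\kappa$, then $M(h/\kappa)\le D(h)$.*

**Proof.** The function $\Gamma^{1/p}$ is the gauge of the convex set $\{\Gamma\le1\}$, so it is convex. The number $t\delta(y/t)$ is the largest $\delta'\ge0$ with $\Gamma(y,\delta')^{1/p}\le t$, so it is concave in $(y,t)$. Its geometric mean with $t$ is $e^{-F/2}$, which is therefore concave. The gradient formula follows by differentiating (2.4).

Suppose that $(y,t)+h\in\operatorname{int}Q$. The ratio $y/t$ becomes $u+\bar d$, where $\bar d=d/(1+\tau)$. Put $r=\delta(u+\bar d)/\delta-1$. Let $G\ge0$ be the sum of the remainders $D_\gamma$ for the moves $(u_i,\delta)\to(u_i+\bar d_i,\delta+r\delta)$, divided by $\delta\,\partial_\delta\Gamma(u,\delta)$. Since $\Gamma=1$ at both ends,

$$\frac{\ell}{1+\tau}+r+G=0.\tag{2.6}$$

Write $\omega(\xi)=\xi-\ln(1+\xi)$. Substituting (2.6) in $D(h)=-\ln(1+r)-2\ln(1+\tau)-\ell+2\tau$ gives

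$$D(h)=(1+\tau)G+\omega(r+\tau+r\tau)+\omega(\tau).\tag{2.7}$$

All three terms are nonnegative. We have $\xi^2/3\le\omega(\xi)\le\xi^2$ for $|\xi|\le1/2$, and $\omega(\xi)>1/12$ otherwise. By Lemma 2.1 there is $\kappa_2\ge q$ such that

$$E(d/\kappa_2)\le G\le E(\kappa_2d)+\kappa_2r^2\qquad\text{if }|\tau|\le\tfrac12,\ |r|\le\tfrac1{2q}.\tag{2.8}$$

For (i), take $\kappa>12\kappa_2^2$. The hypothesis gives $|\tau|,|\ell|\le1/\kappa$ and $E(\kappa_2d)\le\kappa_2/\kappa$. If the new point is interior and $|r|\le1/(2\kappa_2)$, then (2.6) and (2.8) give

$$|r|\le4|\ell|+2E(\kappa_2d)<\frac1{2\kappa_2}.\tag{2.9}$$

The same implication holds for every displacement $sh$ with $0\le s\le1$. Now $r$ is continuous in $s$ while the point stays in $Q$. It is $0$ at $s=0$, and it would be $-1$ on the boundary. Hence the whole segment is interior, and (2.9) holds at $s=1$. Then (2.7)–(2.9) give $D(h)\le\kappa_3M(\kappa_2h)$. This proves (i) once $\kappa\ge\kappa_2\kappa_3$.

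For (ii), take $\kappa\ge(14q)^2$ and write $D=D(h)$. By (2.7), both $|\tau|$ and $|r+\tau+r\tau|$ are at most $\sqrt{3D}\le1/2$, and $G\le2D$. Thus $|r|\le7\sqrt D\le1/(2q)$, and (2.6) gives $|\ell|\le14\sqrt D$. With (2.8) we obtain

$$M(h/\kappa_2)\le\tau^2+\ell^2+G\le201D.$$

This proves (ii) once $\kappa\ge201\kappa_2$. $\square$

## 3 The Convex Programming Problem

We consider $(P)$ with $C$ as in (1.1), where $m\ge1$ and $p_j\in[q',q]$. We assume that $A$ has full row rank.

The set $C_0$ is the closure of the domain of a self-concordant barrier $f_0$ with positive definite Hessian and parameter $\nu$. In the notation of [7], $f_0\in\mathcal S_1(\sqrt\nu)$. This factor may be absent, in which case $\nu=0$.

Let $\mathcal A$ be the feasible set and $\mathcal A^\circ=\mathcal A\cap\operatorname{int}C$. We assume that $\mathcal A$ is bounded, and that we know $x^0\in\mathcal A^\circ$, $\sigma\in(0,1]$ and $R>0$ such that

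$$x^0-\sigma(x-x^0)\in\mathcal A\quad\text{and}\quad|c^T(x-x')|\le R\qquad\text{for all }x,x'\in\mathcal A.\tag{3.1}$$

The optimal value is denoted by $z^*$.

Let $F_j$ and $M_j$ be the functions of Section 2 for $Q_j$. Recall that $k=\nu+m$ and $n=\sum_jn_j$. We set

$$\vartheta_j=1+\frac{kn_j}n,\qquad f=f_0+\sum_{j=1}^m\vartheta_jF_j,\qquad a=\sqrt{1+n/k}.$$

For $x\in\operatorname{int}C$, write $g_x=\nabla f(x)$ and $D_x(h)=f(x+h)-f(x)-g_x^Th$. Splitting $x$ and $h$ into blocks as in (1.1), define

$$M_x(h)=h_0^T\nabla^2f_0(x_0)h_0+\sum_{j=1}^m\vartheta_jM_j(h_j).$$

The weights $\vartheta_j$ keep the parameter of $f$ of order $k$, and they make the width of $M_x$ depend only on $n/k$.

**Proposition 3.1** *There is a constant $\kappa$ such that the following hold for all $x\in\operatorname{int}C$.*

*(i) $M_x$ is a model of width $a$, with exponents among $2,p_1,\dots,p_m$.*

*(ii) If $M_x(\kappa h)\le1$, then $x+h\in\operatorname{int}C$ and $D_x(h)\le M_x(\kappa h)$.*

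*(iii) If $x+h\in\operatorname{int}C$ and $D_x(h)\le1/\kappa$, then $M_x(h/\kappa)\le D_x(h)$.*

*(iv) $|g_x^Th|\le4\sqrt{k\,M_x(h)}$ for all $h$.*

*(v) $f$ is convex, and every $x'\in C$ satisfies $g_x^T(x'-x)\le4k$ and $f(\frac12(x+x'))\le f(x)+4k\ln2$.*

**Proof.** In the notation of (2.5), a block with weight $\vartheta$ has $\vartheta E(d)=\sum_i\psi_{p,\lambda_i}(\xi_i)$, where

$$\xi_i=\Big(\frac{\vartheta z_i^{p-2}}{N\delta^p}\Big)^{1/2}d_i,\qquad\lambda_i=\Big(\frac{N\delta^p}{\vartheta z_i^p}\Big)^{1/2}\le\Big(\frac N\vartheta\Big)^{1/2}\le a.$$

The remaining terms of $M_x$ are squares of linear forms, for which we take exponent $2$ and $\lambda_i=0$. The forms together determine $h$. This proves (i).

Let $\|h_0\|$ be the local norm of $f_0$. If $\|h_0\|\le1/2$, then $x_0+h_0\in\operatorname{int}C_0$, and the remainder of $f_0$ lies between $\|h_0\|^2/6$ and $\|h_0\|^2$ [7, Theorem 2.1 and Proposition 2.2]. By convexity, the remainder exceeds $1/24$ if $\|h_0\|>1/2$. So $f_0$ has properties (i) and (ii) of Proposition 2.1 for $\kappa\ge24$. Since $\vartheta_j\ge1$, the hypotheses of (ii) and (iii) pass to each block, and we add the conclusions.

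We have $|\nabla f_0(x_0)^Th_0|\le\sqrt\nu\,\|h_0\|$, $(\ell-2\tau)^2\le5(\ell^2+\tau^2)$ and $\sum_j\vartheta_j=m+k$. The Cauchy–Schwarz inequality gives $(g_x^Th)^2\le(\nu+5m+5k)M_x(h)$, which implies (iv).

The functions $e^{-f_0/\nu}$ and $e^{-F_j/2}$ are concave, and $\nu+2\sum_j\vartheta_j\le4k$. Hence $e^{-f/(4k)}$ is positive and concave, and $f$ is convex. The tangent and midpoint inequalities for $e^{-f/(4k)}$ give (v) for interior $x'$. A limit gives it for all $x'\in C$. $\square$

## 4 Projections and the Local Subproblem

As in [7], a *projection* of a vector $v$ with respect to a positive definite matrix $H$ is the computation of $d$ from

$$\begin{pmatrix}H&A^T\\A&0\end{pmatrix}\begin{pmatrix}d\\ \pi\end{pmatrix}=\begin{pmatrix}-v\\0\end{pmatrix}.\tag{4.1}$$

This $d$ minimizes $v^Td+\frac12d^THd$ on $\ker A$, and $v^Td=-d^THd$.

Every $H$ used in our algorithm is block diagonal. One block is $\nabla^2f_0$, and the block for each cone is a diagonal matrix plus a matrix of rank at most three. We measure complexity by the number of projections. We work in exact real arithmetic, including powers and the solution of the monotone scalar equation (2.4), which does not involve $A$.

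Let $L=32q$ and $0<\beta<1/(2q)$. Given a model $M$ and a vector $v$, put $\mathcal H=\{h:Ah=0,\ v^Th=-\beta\}$.

**Definition 4.1** *A test for $(M,v)$ is a procedure that either*

*(a) returns $h\in\mathcal H$ with $M(h/L)\le\beta$, or*

*(b) correctly reports that $M(Lh)\ge\beta$ for all $h\in\mathcal H$.*

We build tests from a reweighting procedure. Let $Y$ be a nonempty affine set, and let

$$\Psi(\xi)=\sum_i\psi_i(\xi_i),\qquad\psi_i=\psi_{p_i,\lambda_i},\qquad 2\le p_i\le q,\qquad0\le\lambda_i\le a.$$

Write $w_i(t)=\max(1,\lambda_it)^{p_i-2}$, so that $\psi_i(t)=t^2w_i(t)$ for $t\ge0$. For a vector $z\ge0$ define

$$\mathcal E(z)=\min_{\xi\in Y}\sum_iw_i(z_i)\xi_i^2,\qquad\text{and let}\qquad T=\big\lceil a^{2(q-2)/(3q-2)}\big\rceil.$$

**Procedure R**

**Step 0:** Set $z:=0$.

**Step 1:** Compute $\mathcal E(z)$ and its minimizer $\xi$. If $\mathcal E(z)>\beta$, stop and return $z$. Otherwise set
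$$S:=\{i:w_i(|\xi_i|)\ge2w_i(z_i)\},\qquad e:=\sum_{i\in S}w_i(z_i)\xi_i^2.$$

**Step 2:** If $e\ge\beta/T$, increase each $z_i$ with $i\in S$ until $w_i(z_i)$ has doubled, and go to Step 1.

**Step 3:** If $e<\beta/T$, record $\xi$ and set $z_i:=z_i+|\xi_i|/(2qT)$ for all $i$. If $T$ vectors have been recorded, stop and return their average $\bar\xi$. Otherwise go to Step 1.

**Lemma 4.1** *Procedure R executes Step 1 at most $3T+1$ times. It returns either $\bar\xi\in Y$ with $\Psi(\bar\xi/(2q))\le15\beta$, or $z\ge0$ with $\Psi(z)\le15\beta$ and $\mathcal E(z)>\beta$.*

**Proof.** Abbreviate $w_i=w_i(z_i)\ge1$. The weights never decrease, so neither does $\mathcal E$.

Consider Step 2. By optimality of $\xi$, every $\xi'\in Y$ satisfies $\sum_iw_i\xi_i'^2=\mathcal E(z)+\sum_iw_i(\xi_i'-\xi_i)^2$. Its cost under the new weights is therefore at least

$$\mathcal E(z)+\sum_{i\in S}w_i\big((\xi_i'-\xi_i)^2+\xi_i'^2\big)\ge\mathcal E(z)+e/2.$$

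Whenever Step 2 begins we have $e\le\mathcal E(z)\le\beta$. Hence Step 2 occurs at most $2T+1$ times, and its values of $e$ sum to at most $3\beta$. This gives the count. In Step 2 the new $z_i$ is at most $|\xi_i|$ for $i\in S$, so the new $\psi_i(z_i)$ is at most $2w_i\xi_i^2$. All these steps together thus add at most $6\beta$ to $\Psi(z)$.

Consider Step 3, and let $t_i=|\xi_i|/(2qT)$. If $0<t_i\le z_i/q$, then by (2.1)

$$\psi_i(z_i+t_i)-\psi_i(z_i)\le\psi_i(z_i)\big((1+t_i/z_i)^q-1\big)\le2q\,w_iz_it_i.$$

If $t_i>z_i/q$, then $z_i+t_i\le|\xi_i|/T$. So $\Psi(z)$ increases by at most

$$\frac1T\sum_iw_iz_i|\xi_i|+\sum_{i\notin S}\psi_i(\xi_i/T)+\sum_{i\in S}\psi_i(\xi_i/T).$$

The first term is at most $(\Psi(z)+\beta)/(2T)$. The second is at most $2\beta/T^2$, by the definition of $S$. For the third, note that $\sum_{i\in S}\xi_i^2\le e<\beta/T\le1/T$. Hence it is at most

$$\frac\beta{T^3}\max\big(1,aT^{-3/2}\big)^{q-2}\le\frac\beta T,$$

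because $a^{q-2}\le T^{(3q-2)/2}$. Thus Step 3 multiplies $\Psi(z)+7\beta$ by at most $1+1/(2T)$.

It follows that $\Psi(z)+7\beta\le13\exp(1/2)\beta<22\beta$ throughout. Finally, a returned average satisfies $|\bar\xi_i|/(2q)\le z_i$ for all $i$. $\square$

**Proposition 4.1** *Let $M$ be a model of width $a$ whose exponents all lie in $[2,q]$, or all lie in $[q',2]$. Then a test can be carried out with at most $3T+1$ projections.*

**Proof.** Let $W$ denote the diagonal matrix of the current weights.

*Exponents in $[2,q]$.* Apply Procedure R to $Y=B\mathcal H$, with the $p_i$ and $\lambda_i$ of the model. For Step 1, project $v$ with $H=B^TWB$. If $d=0$, then $\mathcal H$ is empty and (b) holds. Otherwise the minimizer is $\beta Bd/(d^THd)$.

If the procedure returns $\bar\xi=B\bar h$, then $M(\bar h/(8q))\le15\beta/16$ by (2.1), so $\bar h$ satisfies (a).

Suppose it returns $z$. Distinguishing $4|\xi_i|\le z_i$ from $4|\xi_i|>z_i$ shows that $16w_i(z_i)\xi_i^2\le\psi_i(z_i)+\psi_i(4\xi_i)$. Summing for $\xi=Bh$ with $h\in\mathcal H$ gives $16\beta<15\beta+M(4h)$, so (b) holds.

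*Exponents in $[q',2]$.* Now let $\psi_i$, $w_i$ and $\Psi$ be formed with the conjugate exponents $p_i'\in[2,q]$ and the same $\lambda_i$. We claim that for $t,z\ge0$,

$$tz\le\psi_{p_i,\lambda_i}(t)+\psi_i(z),\qquad\psi_{p_i,\lambda_i}(t)\le\frac{t^2}{w_i(z)}+\psi_i(z).\tag{4.2}$$

Put $J=zw_i(z)$. Since $(p_i'-1)(p_i-2)=2-p_i'$, we have $\max(1,\lambda_iJ)^{p_i-2}=1/w_i(z)$. Hence $\psi_{p_i,\lambda_i}(J)=Jz=\psi_i(z)$. If $t\le J$, both left-hand sides in (4.2) are at most $\psi_i(z)$. If $t>J$, then $tz\le\psi_{p_i,\lambda_i}(t)\le t^2/w_i(z)$, because $\psi_{p_i,\lambda_i}(t)/t$ is nondecreasing and $\psi_{p_i,\lambda_i}(t)/t^2$ is nonincreasing. This proves the claim.

Apply Procedure R to $Y=\{\xi:B^T\xi+v\in\operatorname{range}A^T\}$. Every $\xi\in Y$ and $h\in\ker A$ satisfy $\xi^TBh=-v^Th$. For Step 1, project $v$ with $H=B^TW^{-1}B$. Then $\xi=W^{-1}Bd$ lies in $Y$, and $W\xi=Bd$ is orthogonal to $Y-Y$. So $\xi$ is the minimizer, and $\mathcal E(z)=d^THd$.

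If the procedure returns $\bar\xi$, the first inequality in (4.2) gives, for every $h\in\mathcal H$,

$$16\beta=\big(\bar\xi/(2q)\big)^TB(Lh)\le M(Lh)+15\beta.$$

So (b) holds.

If it returns $z$, take $h=\beta d/\mathcal E(z)\in\mathcal H$. Then $h^THh=\beta^2/\mathcal E(z)<\beta$, and the second inequality in (4.2) gives $M(h)\le16\beta$. So $h$ satisfies (a). $\square$

With exponents on both sides of $2$, some weights would have to rise and others fall. In that case we use the accelerated gradient method on a quadratic extension of the model, a device also used in [3].

**Proposition 4.2** *For any model of width $a$ with exponents in $[q',q]$, a test can be carried out with $O(\sqrt q\,a^{1-2/q})$ projections.*

**Proof.** One projection decides whether $\mathcal H$ is empty, so suppose it is not. Define $r_i>0$ by $\psi_{p_i,\lambda_i}(r_i)=1$, and let

$$\tilde\psi_i(\xi)=\int_0^{|\xi|}t\max\big(1,\lambda_i\min(t,r_i)\big)^{p_i-2}dt,\qquad\tilde M(h)=\sum_i\tilde\psi_i((Bh)_i).$$

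By (2.1), $\psi_{p_i,\lambda_i}/q\le\tilde\psi_i\le\psi_{p_i,\lambda_i}$ on $[-r_i,r_i]$.

If $\lambda_ir_i>1$, then $(\lambda_ir_i)^{p_i}=\lambda_i^2\le a^2$. Hence there are numbers $W_{ii}>0$ with $W_{ii}\le\tilde\psi_i''\le\chi W_{ii}$ almost everywhere, where $\chi=q\,a^{2(1-2/q)}$. In the norm given by $H=B^TWB$, the convex function $\tilde M$ has a $\chi$-Lipschitz gradient and satisfies $\tilde M(h)\ge\|h\|^2/2$.

Let $h^*$ minimize $\tilde M$ on $\mathcal H$, and let $h^0$ be the point of least norm in $\mathcal H$. Then $\|h^0-h^*\|^2\le\|h^*\|^2\le2\tilde M(h^*)$. After $j$ steps from $h^0$, the accelerated gradient method on $\mathcal H$ has error at most $4\chi\|h^0-h^*\|^2/j^2$ [10, Section 2.2]. Each step needs one new projection, since the extra equation $v^Th=-\beta$ is handled by reusing the projection of $v$. So $\lceil3\sqrt\chi\rceil$ steps give $h\in\mathcal H$ with $\tilde M(h)\le2\tilde M(h^*)$.

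If $\tilde M(h)\le2\beta<1/q$, then $|(Bh)_i|\le r_i$ for all $i$. Thus $M(h)\le2q\beta$, and (a) holds. Otherwise $\tilde M>\beta$ on $\mathcal H$. Since $M\ge\min(1,\tilde M)$ everywhere, (b) holds. $\square$

## 5 The Central Trajectory

For a vector $s$, let

$$f_s(x)=s^Tx+f(x),\qquad\Delta(x,s)=f_s(x)-\inf_{\mathcal A^\circ}f_s.$$

The central trajectory consists of the minimizers of $f_{\eta c}$ on $\mathcal A^\circ$ for $\eta>0$. Take $\kappa$ from Proposition 3.1, let $p_*=\min(2,p_1,\dots,p_m)$, and fix

$$\zeta=\frac1{6\kappa},\qquad\beta=\Big(\frac\zeta{\kappa L}\Big)^{\frac{p_*}{p_*-1}},\qquad\theta=(2\kappa L)^{-\frac1{p_*-1}},\qquad\rho=\frac\zeta{4\kappa\sqrt k}.\tag{5.1}$$

The reciprocals of $\zeta$, $\beta$ and $\theta$ are bounded in terms of $q$ alone. If $p_*=2$, they are bounded by a polynomial in $q$.

We call $x\in\mathcal A^\circ$ *centered* for $s$ if statement (b) of Definition 4.1 is true for $(M_x,s+g_x)$. To *center* $x$ for $s$, we repeat the following: run a test for $(M_x,s+g_x)$, stop on outcome (b), and replace $x$ by $x+\theta h/(\kappa L)$ on outcome (a).

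**Proposition 5.1** *If $x\in\mathcal A^\circ$ and $\Delta(x,s)\le1$, then centering stays in $\mathcal A^\circ$ and stops after at most $1+2\kappa L/(\theta\beta)$ tests. The final point is centered for $s$ and still satisfies $\Delta(x,s)\le1$.*

**Proof.** On outcome (a), inequality (2.1) gives $M_x(\theta h/L)\le\theta^{p_*}\beta\le1$. By Proposition 3.1(ii), the new point lies in $\mathcal A^\circ$, and the change in $f_s$ is at most

$$-\frac{\theta\beta}{\kappa L}+\theta^{p_*}\beta=-\frac{\theta\beta}{2\kappa L}.$$

The total decrease cannot exceed $1$. $\square$

The next result shows that $s$ can change by a relative amount of order $1/\sqrt k$, regardless of the sizes of the cones.

**Proposition 5.2** *Let $x$ be centered for $s$, and let $s'=(1+\rho')s+e$. Suppose that $|\rho'|\le\rho$ and that $|e^T(x'-x)|\le2\zeta$ for all $x'\in\mathcal A$. Then $\Delta(x,s')\le1$.*

**Proof.** Put $v=s+g_x$ and $U=\{h:x+h\in\mathcal A^\circ,\ D_x(h)\le1/\kappa\}$. Let $h\in U$. By Proposition 3.1(iii) and (iv),

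$$M_x(h/\kappa)\le1,\qquad|g_x^Th|\le4\kappa\sqrt k.$$

Write $|v^Th|=t\kappa L\beta$. If $t\ge1$, one of the vectors $\pm h/(t\kappa L)$ lies in $\mathcal H$. Since $x$ is centered,

$$\beta\le M_x\big(h/(t\kappa)\big)\le t^{-p_*}.$$

Thus $t\le\beta^{-1/p_*}$ in all cases, which means $|v^Th|\le\zeta$.

Now $s'+g_x=(1+\rho')v-\rho'g_x+e$, so $|(s'+g_x)^Th|\le5\zeta$. Therefore

$$f_{s'}(x+h)-f_{s'}(x)\ge D_x(h)-5\zeta\qquad\text{for all }h\in U.\tag{5.2}$$

The right-hand side is at least $-1$. If $x+h\in\mathcal A^\circ$ but $h\notin U$, the segment from $0$ to $h$ contains a point where $D_x=1/\kappa=6\zeta$. At that point the right-hand side of (5.2) is positive. Convexity then gives $f_{s'}(x+h)>f_{s'}(x)$. $\square$

**Proposition 5.3** *If $x\in\mathcal A^\circ$, $\eta>0$ and $\Delta(x,\eta c)\le1$, then $c^Tx-z^*\le8k/\eta$.*

**Proof.** Compare $x$ with the midpoint of $x$ and an optimal solution. Proposition 3.1(v) gives $1\ge\frac\eta2(c^Tx-z^*)-4k\ln2$, and $2+8k\ln2\le8k$. $\square$

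## 6 A Path-Following Algorithm

The algorithm first follows an auxiliary trajectory from $x^0$ until the linear term is negligible. It then follows the central trajectory.

**Algorithm A**

**Step 0:** Given $\epsilon\in(0,1)$, fix the parameters (5.1). Set $x:=x^0$ and $s:=-g_{x^0}$.

**Step 1:** Repeat $\lceil\rho^{-1}\ln(8k/(\zeta\sigma))\rceil$ times: set $s:=(1-\rho)s$ and center $x$ for $s$.

**Step 2:** Set $s:=\zeta c/R$ and center $x$ for $s$.

**Step 3:** Repeat $\lceil2\rho^{-1}\ln(8k/(\zeta\epsilon))\rceil$ times: set $s:=(1+\rho)s$ and center $x$ for $s$. Then return $x$.

**Theorem 6.1** *Let $C$ be as in (1.1), with $p_j\in[q',q]$, $n=\sum_jn_j$ and $k=\nu+m$. Suppose that the feasible set is bounded and that $x^0\in\mathcal A^\circ$, $\sigma$ and $R$ satisfy (3.1). Put*

$$\alpha=\begin{cases}\dfrac{q-2}{3q-2}&\text{if all }p_j\ge2\text{ or all }p_j\le2,\\[8pt]\dfrac12-\dfrac1q&\text{otherwise.}\end{cases}$$

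*Then all iterates of Algorithm A lie in $\mathcal A^\circ$, and the last satisfies $c^Tx-z^*\le\epsilon R$. The algorithm evaluates the gradient and Hessian of $f_0$ at $O_q(\sqrt k\log(2k/(\sigma\epsilon)))$ points, and it computes*

$$O_q\!\left(\sqrt k\,\Big(1+\frac nk\Big)^\alpha\log\frac{2k}{\sigma\epsilon}\right)$$

*projections. The implied constants depend only on $q$. If all $p_j\ge2$, they are bounded by a polynomial in $q$.*

**Proof.** Initially $s+g_x=0$, so $\mathcal H$ is empty and $x$ is centered. We check that Proposition 5.2 covers every change of $s$. For Steps 1 and 3, take $e=0$ and $\rho'=\mp\rho$.

For Step 2, Proposition 3.1(v) and (3.1) give

$$-4k/\sigma\le g_{x^0}^T(x'-x^0)\le4k\qquad\text{for all }x'\in\mathcal A.$$

Step 1 multiplies $s$ by at most $\zeta\sigma/(8k)$. So at its end, $s^Tx'$ varies by at most $\zeta$ over $x'\in\mathcal A$. The same is true of $\zeta c^Tx'/R$. Hence Proposition 5.2 applies with $\rho'=0$ and $e=\zeta c/R-s$.

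By induction and Proposition 5.1, each centering takes $O_q(1)$ tests and ends at a centered point with $\Delta(x,s)\le1$. Since $\ln(1+\rho)\ge\rho/2$, the final $s$ equals $\eta c$ with $\eta\ge8k/(\epsilon R)$. Proposition 5.3 gives the stated accuracy.

The number of centerings is $O_q(\sqrt k\log(2k/(\sigma\epsilon)))$. Each test uses the derivatives of $f_0$ at one point. By Propositions 3.1(i), 4.1 and 4.2, it needs $O_q(a^{2\alpha})=O_q((1+n/k)^\alpha)$ projections. The last assertion follows from the remark after (5.1). $\square$

## 7 Applications and Comparison with Self-Concordant Barriers

For the problem of Xue and Ye [13], neither boundedness nor a starting point has to be assumed.

**Corollary 7.1** *Let $1<p<\infty$, $q=\max(p,p/(p-1))$, $\alpha=(q-2)/(3q-2)$ and $0<\epsilon<1$. The sum $\sum_{j=1}^m\|y_j\|_p$ can be minimized over a nonempty affine subset of $\mathbb R^{n_1}\times\dots\times\mathbb R^{n_m}$, within a factor $1+\epsilon$, with*

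$$O_p\big(m^{1/2-\alpha}\,n^\alpha\log(2n/\epsilon)\big)$$

*projections.*

**Proof.** Let $y^0$ be the feasible point of least Euclidean norm, and let $V$ be its objective value. We may assume $V>0$. The objective lies between $n^{-1/2}\|y\|_2$ and $n^{1/2}\|y\|_2$, so $V\le nz^*$.

Minimize $\sum_{j\ge1}t_j$ subject to the given equations and

$$\|y_j\|_p\le t_j,\qquad t_0\ge0,\qquad\sum_{j\ge0}t_j=3V.$$

Start from $y^0$, $t_j=\|y_j^0\|_p+V/m$ and $t_0=V$. Every feasible point has $\|y_j\|_p\le t_j\le3V$. The triangle inequality therefore gives (3.1) with $\sigma=1/(6m)$ and $R=3V$. Apply Theorem 6.1 with $k=m+1$ and accuracy $\epsilon/(3n)$. $\square$

Next, replace the cones in (1.1) by $\|y_j\|_\infty\le t_j$. These constraints express variable bounds. When $t_j$ is fixed by an equation, they express the two-sided bounds studied by Freund and Todd [6]. For $\mu\ge0$, let $\mathcal A_\mu$ be the feasible set when these constraints are relaxed to $\|y_j\|_\infty\le(1+\mu)t_j$. The equations and the constraint $x_0\in C_0$ are not relaxed.

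**Corollary 7.2** *Let $0<\mu\le1$ and $0<\epsilon<1$. Suppose that $\mathcal A_\mu$ is bounded and that $c^Tx$ varies by at most $R$ on it. Let $x^0$ be strictly feasible for the unrelaxed problem, with $x^0-\sigma(x-x^0)\in\mathcal A_0$ for all $x\in\mathcal A_\mu$. Then a point $x\in\mathcal A_\mu$ with $c^Tx\le\min_{x'\in\mathcal A_0}c^Tx'+\epsilon R$ can be found with at most*

$$k^{1/6}(k+n)^{1/3}\Big(\frac{2+\ln n}\mu\Big)^{O(1)}\log\frac{2k}{\sigma\epsilon}$$

*projections.*

**Proof.** Let $p=q=2+\ln n/\ln(1+\mu)$, and impose $\|y_j\|_p\le n_j^{1/p}t_j$. After rescaling $t_j$, these are $p$-order cones. The resulting feasible set lies between $\mathcal A_0$ and $\mathcal A_\mu$, so it satisfies (3.1), and $x^0$ is strictly feasible for it. Apply Theorem 6.1, where $\alpha<1/3$ and the constant is polynomial in $q$. $\square$

With $C_0$ a nonnegative orthant, this connects the $n^{1/3}$ rate for approximate $\ell_\infty$ problems [4, 5] to the square-root rate for linear programming.

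Finally, we check that Theorem 6.1 cannot be obtained from the classical bound by choosing a better barrier. The following is the random-walk argument of [3, Lemma 11], applied to a product. See [12] for an account of the known lower bounds for one cone.

**Proposition 7.1** *Every self-concordant barrier for $Q_1\times\dots\times Q_m$ has parameter $K^2\ge\frac19\sum_jn_j^{1-2/p_j}$.*

**Proof.** Fix all $t_j=1$. This gives a barrier $\phi$ with the same parameter on the product of the unit balls. Start at $0$ and visit each coordinate once, adding $\pm\frac12n_j^{-1/p_j}$ with an independent fair sign if the coordinate belongs to block $j$.

Just before coordinate $i$ is visited, adding the unit vector $e_i$ would leave the domain. So $e_i$ has local norm at least $1$ [7, Theorem 2.1]. The first-order remainder of $\phi$ for a step of local norm $r$ is at least $\omega(r)$ [10, Theorem 4.1.7], and the linear term has mean zero. Hence the visit increases the expectation of $\phi$ by at least $n_j^{-2/p_j}/12$.

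Twice the final point $y$ lies in the product of the closed balls. Concavity of $e^{-\phi/K^2}$ thus gives $\phi(y)-\phi(0)\le K^2\ln2$. The result follows since $12\ln2<9$. $\square$

Consider $m$ cones of size $N$ with a common exponent $p>2$. In the bound of $O(K)$ projections per digit, every self-concordant barrier for their product has

$$K\ge\tfrac13\sqrt m\,N^{\frac{p-2}{2p}}.$$

Algorithm A uses

$$O_p\big(\sqrt m\,N^{\frac{p-2}{3p-2}}\big)$$

projections per digit, and $3p-2>2p$. This is a comparison of worst-case guarantees. We do not claim that the exponents in Theorem 6.1 are optimal.
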